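# Optimal shape-adaptive hybrid slice sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ideal slice sampling is unaffected by linear ill-conditioning of the target, but it needs a uniform draw from a multivariate level set that can be probed only by evaluating the density. This work determines how the cost of that draw grows with the aspect ratio $\kappa$ of a convex slice in $\mathbb R^d$. It constructs an update that is reversible on every bounded slice, is exactly uniform on every convex slice, and uses $(2\lfloor d^2/4\rfloor+o(1))\log_2\kappa$ evaluations. No generally valid Markov kernel does better in two or three dimensions, or gains a factor of more than two in any dimension. The constant is optimal in every dimension among samplers that replay their search from the proposed point. If convexity is known in advance, the optimal constant is exactly $\lfloor d^2/4\rfloor$. A variant with overhead polynomial in $d$ retains nearly the full spectral gap of ideal slice sampling on every log-concave target.

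## 1. Introduction

Locally adaptive Markov chain Monte Carlo methods measure the target near the current state before deciding how to move. Slice sampling (Neal, 2003) is a standard example. Given an unnormalized density $\pi$ on $\mathbb R^d$ and a state $x$, the ideal version draws
$$u\sim\mathrm{Unif}[0,\pi(x)],\qquad x'\sim\mathrm{Unif}(S),\qquad S=\{y:\pi(y)\ge u\}.$$
Hybrid versions replace the second draw with an update that preserves $\mathrm{Unif}(S)$ and tests membership in $S$ at finitely many points.

Campbell (2026) counted these evaluations for Neal's updates along a line, and tuned their initial width. The cost is computed on contiguous slices, but the algorithm has to remain correct on all slices, so it pays for an acceptance check. The analysis shows that doubling adapts to an unknown *width* at logarithmic cost. Adaptation to an unknown *shape* is left open there, and it is the larger problem. On a slice with aspect ratio $\kappa$, updates along lines with unadapted directions can need at least of order $\kappa$ iterations to relax, however the width is tuned.

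This work finds the cost of adapting to shape, optimized over all algorithms. For a convex body $K\subset\mathbb R^d$, $d\ge2$, let $\sigma_1^2\ge\dots\ge\sigma_d^2$ be the eigenvalues of the covariance of $\mathrm{Unif}(K)$. The governing quantity is
$$H(K)=\sum_{i<j}\log_2\frac{\sigma_i}{\sigma_j}=\sum_{k=1}^{d-1}k(d-k)\log_2\frac{\sigma_k}{\sigma_{k+1}},\tag{1}$$
which can be read as the number of bits in the orientation of $K$.

Theorem 3.2 brackets any convex slice with about $H(K)$ evaluations. Theorem 3.3 turns this into an exact and generally valid sampler at about twice that cost. Theorem 3.4 gives the lower bounds. For slices with $1\le\sigma_d\le\sigma_1\le\kappa$, the optimal worst-case number of evaluations per relaxation time, divided by $\log_2\kappa$, behaves as follows when $\kappa\to\infty$ (Theorem 3.5).

| Class of samplers | $d=2$ | $d=3$ | General $d$ |
|---|---|---|---|
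| Valid on convex slices | 1 | 2 | $\lfloor d^2/4\rfloor$ |
| Valid on all bounded slices | 2 | 4 | between $\lfloor (d+1)^2/4\rfloor$ and $2\lfloor d^2/4\rfloor$ |
| Valid, with a mirrored acceptance check | 2 | 4 | $2\lfloor d^2/4\rfloor$ |

The second row covers nonreversible kernels and kernels that are not slice samplers. In two and three dimensions, general validity therefore doubles the cost. Section 4 gives a version with overhead polynomial in $d$ and applies the results to log-concave targets. Appendix B contains the proofs.

**Related Work.** Exact costs for updates along lines were obtained by Campbell (2026) and, for stepping out, by Yallup, Kroupa and Handley (2026). Neal (2003) proposed adapting to the shape of a slice within an iteration, and Thompson and Neal (2010) did so using gradients. Ensemble methods (Karamanis and Beutler, 2021) store the shape in additional walkers.

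The closest complexity results concern smooth, strongly log-concave targets. Chewi et al. (2022) found the order $\log\log\kappa$ for $d=1$. Chewi et al. (2023) found the order $\log\kappa$ for fixed $d\ge2$, with an upper bound based on ellipsoids and rejection. Their lower bounds allow derivative information. These results do not identify the leading coefficient or its growth with $d$, and do not require correctness outside the assumed class. General algorithms for rounding convex bodies (Grötschel, Lovász and Schrijver, 1988; Jia et al., 2021) have bounds in which a higher power of $d$ multiplies $\log\kappa$.

Several ingredients below are borrowed. Rounding inside a growing ball appears in Jia et al. (2021). Linearizing a convex function at a random point follows Lee, Sidford and Vempala (2018). Hiding constraints behind one another goes back to Nemirovski and Yudin (1983). The acceptance rules follow Neal (2003), Bou-Rabee, Carpenter and Marsden (2024), and Liu et al. (2025). The contributions here are bracketing at one evaluation per bit, a bracket that does not depend on the starting point, and the lower bounds.

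## 2. Hybrid slice sampling with ellipsoid doubling

This section describes the sampler, with pseudocode in Appendix C. Write $B$ for the Euclidean unit ball and put $\gamma=2d^2$. For a convex slice $K$ with interior point $x$, let $K_x=(K-x)\cap(x-K)$.

The bracketing routine (Algorithm 1) starts from an arbitrary width $w>0$. It grows a radius $r$ while maintaining a matrix $T$ with
$$TB\subset K_x\cap rB\subset\gamma TB.\tag{2}$$
A *slow step* doubles $r$ and restores (2) by the ellipsoid method. Slow steps are needed only when $r$ is close to one of the axis lengths of the slice.

Between those radii, the slice resembles a cylinder with $k$ long directions and a fixed cross-section of dimension $d-k$. The routine locates $d-k$ nearly flat patches on the boundary of the cross-section (Algorithm 2). A *fast step* then measures, by bisection at each patch, how far each estimated long direction drifts sideways. This multiplies $r$ by $2^g$ using about $k(d-k)g$ evaluations. The same patches serve for the whole length of the cylinder.

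The resulting ellipsoid depends on $x$, so the sampler (Algorithm 3) does not use it directly. It uses the ellipsoid to find the largest simplex inside the slice from a fixed countable collection. On a convex slice this simplex is the same from every starting point. Proposals are drawn from a region determined by the simplex, and are accepted if they lead back to the same simplex.

## 3. Analysis

A *sampler* is a measurable randomized algorithm that receives $x\in S$, tests membership in $S$ at $C$ adaptively chosen points, and returns $x'$. Only these evaluations are counted.

**Definition 3.1.** Let $x\sim\mathrm{Unif}(S)$. A sampler is

- *valid* if, for every bounded Borel set $S$ of positive volume, it halts almost surely and $x'\sim\mathrm{Unif}(S)$;
- *convex-valid* if this holds whenever $S$ is a convex body;
- *exact* if it is convex-valid and $x'$ is independent of $x$ on every convex body;
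- *mirrored* if, on every convex body, the law of $(x,x',\mathcal Q\cup\{x,x'\})$ is unchanged by swapping $x$ and $x'$, where $\mathcal Q$ is the set of evaluated points.

A valid sampler yields a $\pi$-invariant hybrid slice sampler for every target with bounded slices. Conversely, a kernel that uses pointwise density evaluations and preserves every target is a valid sampler when $\pi=1_S$. The mirrored property describes samplers that replay their search from the proposal.

Write $\mathbb E_K$ for expectation with $S=K$ and $x\sim\mathrm{Unif}(K)$. Define the spectral gap and the cost per relaxation time by
$$\mathrm{gap}_K=\inf_f\frac{\mathbb E_K(f(x')-f(x))^2}{2\,\mathrm{Var}_K f},\qquad \mathcal R(K)=\frac{1\vee\mathbb E_KC}{\mathrm{gap}_K}.$$
Exact samplers have gap one. Throughout, $\eta\in(0,1)$ is a parameter of the algorithms, poly denotes a universal polynomial, and $O_d$ hides constants depending only on $d$. The initial width enters only through
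$$\chi(K)=\log\big(2+|\log(\sigma_d/w)|\big).$$

### 3.1. Ellipsoid doubling

Let $\alpha(x)$ be the least $\alpha\ge1$ with $x-K\subset\alpha(K-x)$. For uniform $x$, Lemma B.1 gives $\mathbb E\log\alpha(x)=O(\log d)$.

**Theorem 3.2.** *Started at any interior point $x$ of a convex body $K$, Algorithm 1 returns $(c,T)$ with $c+TB\subset K\subset c+\gamma TB$. Its expected number of evaluations is at most*
$$(1+\eta)H(K)+\mathrm{poly}(d)\big(\eta^{-1}+\log\alpha(x)\big)+O(d\chi(K)).$$
*On any bounded Borel set $S$, it returns or aborts after finitely many evaluations for almost every $x\in S$.*

Rejection sampling from the outer ellipsoid takes at most $\gamma^d$ further evaluations on average. This already gives an exact, convex-valid sampler.

### 3.2. Acceptance

General validity requires one more run of Algorithm 1, started at the proposal.

**Theorem 3.3.** *Algorithm 3 is valid, exact and mirrored. It is reversible on every bounded Borel set of positive volume. On every convex body,*
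$$\mathbb E_KC\le2(1+\eta)H(K)+O(d\chi(K))+O_d(\eta^{-1}).$$

### 3.3. Lower bounds

For $a_1\ge\dots\ge a_d>0$, define $H(a)$ as in (1), and let $I(a)=\sum_j\log_2(a_1/a_j)$.

**Theorem 3.4.** *Let $n=\lceil d^2\log_2(a_1/a_d)\rceil\ge2$, and suppose $a_i/a_{i+1}\ge n^{7d}$ for all $i<d$. For every convex-valid sampler there is a parallelepiped $K$ with $\sigma_i\in[a_i/3,2a_i]$ for all $i$ such that*
$$\mathcal R(K)\ge H(a)-O_d(\log n).$$
*If the sampler is valid, $H(a)$ can be replaced by $H(a)+I(a)$. If it is mirrored, $H(a)$ can be replaced by $2H(a)$.*

The two terms have different sources. To travel along the longest axis, a sampler must first meet the faces bounding the shorter axes. The points at which it does so determine the orientation, which forces $H$ evaluations near $x$.

The term $I$ counts evaluations near $x'$. About $2^I$ slices can pass through one point and be nearly disjoint elsewhere. If too little is checked near $x'$, then on a union of such slices they all send mass to that point, and invariance fails.

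### 3.4. Summary and comparison

For a class of samplers, let $\mathcal R^*(\kappa)$ be the infimum over the class of $\sup_K\mathcal R(K)$. The supremum is over convex bodies with $1\le\sigma_d\le\sigma_1\le\kappa$.

**Theorem 3.5.** *Fix $d\ge2$. As $\kappa\to\infty$, up to additive errors $O_d(\sqrt{\log\kappa})$,*
$$\mathcal R^*_{\text{convex-valid}}=\Big\lfloor\frac{d^2}4\Big\rfloor\log_2\kappa,\qquad \mathcal R^*_{\text{valid, mirrored}}=2\Big\lfloor\frac{d^2}4\Big\rfloor\log_2\kappa,$$
$$\Big\lfloor\frac{(d+1)^2}4\Big\rfloor\log_2\kappa\le\mathcal R^*_{\text{valid}}\le2\Big\lfloor\frac{d^2}4\Big\rfloor\log_2\kappa.$$
*The last two bounds coincide for $d=2,3$. All upper bounds are attained by exact samplers.*

For comparison, consider an update along a line whose direction is drawn without reference to the slice. Apply it to an ellipsoid with axes proportional to $(\kappa,1,\dots,1)$ and uniformly random orientation. Let $\theta$ be the angle between the line and the long axis. Testing with the long coordinate bounds the mean gap by
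$$O_d\big(\mathbb E\min\{1,(\kappa\sin\theta)^{-2}\}\big)=O_d(1/\kappa).$$
Ellipsoid doubling thus improves the dependence on $\kappa$ exponentially over every tuning of such an update.

## 4. Shape-adaptive tuning of hit-and-run

The additive constant in Theorem 3.3 grows at least exponentially with $d$. Algorithm 4 avoids this by giving up exactness. It uses the bracket to estimate the covariance of the slice, draws a random preconditioner, and runs hit-and-run with Neal's doubling update. A Metropolis–Hastings test corrects for the dependence of the preconditioner on $x$.

**Theorem 4.1.** *Algorithm 4 is valid, and is reversible on every bounded Borel set of positive volume. On every convex body, $\mathrm{gap}_K\ge1-\eta$ and*
$$\mathbb E_KC\le2(1+\eta)H(K)+O(d\chi(K))+\mathrm{poly}(d/\eta).$$

For a log-concave target, define $H(\pi)$ and $\chi(\pi)$ from the covariance of $\pi$.

**Corollary 4.2.** *Hybrid slice sampling with Algorithm 4 is reversible for every target with bounded slices. If $\pi$ is log-concave and upper semicontinuous, its spectral gap is at least $1-\eta$ times that of ideal slice sampling. Its stationary expected cost per iteration is then at most*
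$$2(1+\eta)H(\pi)+O(d\chi(\pi))+\mathrm{poly}(d/\eta).$$
*With Algorithm 3 the kernel equals the ideal one, and the last term becomes $O_d(\eta^{-1})$.*

The ideal spectral gap is invariant under affine maps of the target; see Natarovskii, Rudolf and Sprungk (2021) for lower bounds on it. A single fixed kernel, using no gradients and no stored history, therefore depends only logarithmically on the conditioning.

## 5. Conclusion

Adapting to the shape of an ill-conditioned convex slice costs one evaluation per bit of its orientation (Theorems 3.2 and 3.4). General validity at most doubles this cost, and exactly doubles the worst-case cost in two and three dimensions (Theorem 3.5).

The results have several limitations. For $d\ge4$, the constant for arbitrary valid samplers is determined only within a factor of two. The lower bounds use uniform targets, so density values may allow savings on particular smooth families. No efficiency is claimed on nonconvex slices. Finally, the additive terms are large, exact arithmetic is assumed, and the algorithms have not been implemented. A practical version of the fast step is a natural next goal.

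## References

Bentley, J. L. and Yao, A. C.-C. (1976). An almost optimal algorithm for unbounded searching. *Inform. Process. Lett.* 5.

Bou-Rabee, N., Carpenter, B. and Marsden, M. (2024). GIST: Gibbs self-tuning for locally adaptive Hamiltonian Monte Carlo. arXiv:2404.15253.

Campbell, T. (2026). Optimal slice-adaptive tuning of hybrid slice sampling. arXiv:2609.08172.

Chewi, S., Gerber, P., Lu, C., Le Gouic, T. and Rigollet, P. (2022). The query complexity of sampling from strongly log-concave distributions in one dimension. *COLT*. arXiv:2105.14163.

Chewi, S., de Dios Pont, J., Li, J., Lu, C. and Narayanan, S. (2023). Query lower bounds for log-concave sampling. arXiv:2304.02599.

Grötschel, M., Lovász, L. and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Jia, H., Laddha, A., Lee, Y. T. and Vempala, S. (2021). Reducing isotropy and volume to KLS. *STOC*.

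Kannan, R., Lovász, L. and Simonovits, M. (1995). Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.* 13.

Kannan, R., Lovász, L. and Simonovits, M. (1997). Random walks and an $O^*(n^5)$ volume algorithm for convex bodies. *Random Structures Algorithms* 11.

Karamanis, M. and Beutler, F. (2021). Ensemble slice sampling. *Stat. Comput.* 31.

Lee, Y. T., Sidford, A. and Vempala, S. (2018). Efficient convex optimization with membership oracles. *COLT*.

Liu, T., Surjanovic, N., Biron-Lattes, M., Bouchard-Côté, A. and Campbell, T. (2025). AutoStep: Locally adaptive involutive MCMC. *ICML*. arXiv:2410.18929.

Lovász, L. and Vempala, S. (2006). Hit-and-run from a corner. *SIAM J. Comput.* 35.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30.

Natarovskii, V., Rudolf, D. and Sprungk, B. (2021). Quantitative spectral gap estimate and Wasserstein contraction of simple slice sampling. *Ann. Appl. Probab.* 31.

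Neal, R. M. (2003). Slice sampling. *Ann. Statist.* 31.

Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Thompson, M. and Neal, R. M. (2010). Covariance-adaptive slice sampling. arXiv:1003.3201.

Yallup, D., Kroupa, N. and Handley, W. (2026). Nested slice sampling: Vectorized nested sampling for GPU-accelerated inference. arXiv:2601.23252.

## Appendix A: Results used from the literature

**(A1) Rounding** (Grötschel, Lovász and Schrijver, 1988, Sections 4.3, 4.4 and Theorem 4.6.1). Let $Q$ be a convex body with $c_0+T_0B\subset Q\subset c_0+15\gamma^2d\,T_0B$ for known $c_0,T_0$. A deterministic algorithm, denoted Round, uses $\mathrm{poly}(d)$ membership tests and returns $(c,T)$ with $c+TB\subset Q\subset c+\gamma TB$. If $Q=-Q$, one may take $c=0$, since $Q=(Q-Q)/2$.

**(A2) Ellipsoids.** If $\mathrm{Unif}(K)$ has mean $\mu$ and covariance $\Sigma$, then
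$$\Sigma^{1/2}B\subset K-\mu\subset(d+1)\Sigma^{1/2}B$$
(Kannan, Lovász and Simonovits, 1995, Theorem 4.1). Also $\mu-K\subset d(K-\mu)$ (Minkowski–Radon). A symmetric convex body lies between $F$ and $\sqrt dF$ for a centred ellipsoid $F$ (John).

**(A3) Covariance estimation** (Kannan, Lovász and Simonovits, 1997). Given $c+TB\subset K\subset c+\gamma TB$, a randomized algorithm uses at most $\mathrm{poly}(d/\zeta)$ membership tests and returns $\widehat\Sigma$. With probability at least $1-\zeta$, it satisfies $(1-\zeta)\Sigma\preceq\widehat\Sigma\preceq(1+\zeta)\Sigma$.

**(A4) Hit-and-run** (Lovász and Vempala, 2006). On a convex body of diameter $D$ containing a unit ball, hit-and-run has conductance $\Omega(1/(dD))$. By Cheeger's inequality its gap is $\Omega(1/(dD)^2)$.

**(A5) Line updates** (Neal, 2003; Campbell, 2026). Doubling with shrinkage and the acceptance check is reversible for the uniform law on a slice of the line. On an interval of length $\lambda$, with initial width one, it returns a uniform point at expected cost $O(1+|\log\lambda|)$. This holds from any starting point, because the law of the bracket does not depend on that point and the check retraces at most the number of doublings.

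## Appendix B: Proofs

Algorithms 1 and 2 use the constants
$$\Lambda=(4\gamma\sqrt d)^d,\qquad b=\lceil\log_2(8\sqrt d\Lambda)\rceil+2,\qquad g=\lceil b/\eta\rceil,$$
$$\epsilon=\frac{2^{-g}}{4\sqrt d\Lambda},\qquad t=\frac{\epsilon}{128\gamma^3d^4},\qquad\delta_0=2\gamma\sqrt d\,t,\qquad n_0=\Big\lceil\log_2\frac{4\gamma\sqrt d}{\epsilon}\Big\rceil.$$

Let $h$ be the gauge of $K-x$. For $s>0$, one evaluation at $x+q/s$ decides whether $h(q)\le s$. The norm with unit ball $K_x$ is $\|q\|=\max\{h(q),h(-q)\}$, and $h$ is 1-Lipschitz for this norm. Let $F$ be an ellipsoid with $F\subset K_x\subset\sqrt dF$, with semi-axes $\tau_1\ge\dots\ge\tau_d$. Euclidean length and volume are both written $|\cdot|$.

**Lemma B.1.** *For uniform $x$, $\mathbb P(\alpha(x)>z)\le d(d+1)/z$. For every interior $x$,*
$$K-x\subset\alpha K_x,\qquad\alpha^{-1}\Sigma^{1/2}B\subset K_x\subset(d+1)\Sigma^{1/2}B.$$
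*Hence $\sigma_i/(\alpha\sqrt d)\le\tau_i\le(d+1)\sigma_i$.*

*Proof.* Take $\mu=0$. If $x\in(1-s)K$, then $sK\subset K-x$, while $x-K\subset(d+1)K$. So $\alpha\le(d+1)/s$ outside an event of probability at most $ds$.

The first inclusion follows from the definition of $\alpha$. It gives $2K_x\subset K-K\subset2\alpha K_x$, and (A2) gives the rest. ∎

Suppose (2) holds, and take $k$, $e_i$, $s_i$ and $Z$ as in line 3 of Algorithm 1. Put $m=d-k$ and $W=\mathrm{span}(e_{k+1},\dots,e_d)$. Let $B^m$ be the unit ball of $\mathbb R^m$. Then
$$K_x\cap W\cap rB\subset\gamma ZB^m\subset(r/2)B.$$
By convexity, all of $K_x\cap W$ lies in $\gamma ZB^m$. Therefore $\nu(z)=\|Zz\|$ satisfies
$$|z|/\gamma\le\nu(z)\le|z|.\tag{3}$$

**Lemma B.2.** *Algorithm 2 uses $\mathrm{poly}(d)g$ evaluations. With probability at least $1/2$ it is* good, *meaning that the matrix $G$ with rows $G_i$ has $\|G^{-1}\|_{\rm op}\le\Lambda$, every $c_i>2t$, and*
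$$\big|h(Z(p_i+tz))-c_i-t\langle G_i,z\rangle\big|\le\epsilon t\qquad\text{for all }|z|\le2\gamma,\ i\le m.\tag{4}$$

*Proof.* There are $O(d^2)$ bisections, each to accuracy $\xi=\epsilon t/16$. This gives the cost.

Let $\iota_j$ be the coordinate vectors of $\mathbb R^m$, and set
$$D_j=\nu(p+\delta_0\iota_j)+\nu(p-\delta_0\iota_j)-2\nu(p)\ge0.$$
Along any line, $\nu$ is convex and 1-Lipschitz, so its second derivative has mass at most 2. Hence $D_j$ has integral at most $2\delta_0^2$ over the $j$th coordinate of $p$. That coordinate has density $4\gamma\sqrt d$, so $\mathbb ED_j\le8\gamma\sqrt d\,\delta_0^2$.

By Markov's inequality, all $m^2$ second differences are at most $\epsilon t/2$, except with probability at most $64\gamma^3d^{7/2}t/\epsilon\le1/2$. Work on this event. The sign change in Algorithm 2 preserves it, because $\nu$ is even.

Let $\bar G$ be the exact central-difference gradient at $p=p_i$. The convex function $\nu(p+q)-\nu(p)-\langle\bar G,q\rangle$ equals $D_j/2$ at $q=\pm\delta_0\iota_j$. It is therefore at most $\epsilon t/4$ for $|q|_1\le\delta_0$, a set that contains $tz$ whenever $|z|\le2\gamma$. With $f=h\circ Z\le\nu$, this gives
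$$f(p+q)\le\nu(p)+\langle\bar G,q\rangle+\epsilon t/4.$$
The choice of sign ensures $f(p)\ge\nu(p)-2\xi$. Convexity then gives
$$f(p+q)\ge2f(p)-f(p-q)\ge\nu(p)+\langle\bar G,q\rangle-\epsilon t/4-4\xi.$$
Since $|c_i-\nu(p)|\le\xi$ and $|\langle G_i-\bar G,q\rangle|\le\xi$, inequality (4) follows.

Now let $v$ be a subgradient of $\nu$ at $p$. Then $|v|\le1$, and $|p-u_i|\le1/(8\gamma)$ gives $\langle v,p\rangle=\nu(p)\ge7/(8\gamma)$. Thus $c_i>2t$ and $\langle v,u_i\rangle\ge3/(4\gamma)$.

Each $v_j$ lies between the backward and forward difference quotients, so
$$|G_i-v|\le\sqrt d\,(\epsilon t/4+\xi)/\delta_0\le1/(4\gamma).$$
Hence $|G_i|\le2$, and $G_i$ is at distance at least $1/(2\gamma)$ from the span of the earlier rows. So $|\det G|\ge(2\gamma)^{-m}$ and $\|G\|_{\rm op}\le2\sqrt d$, which imply $\|G^{-1}\|_{\rm op}\le\Lambda$. ∎

**Proof of Theorem 3.2.**

*The invariant.* Line 1 establishes (2), with $\tau_d/2<r\le d\tau_d$. A slow step meets the hypothesis of (A1), since $K_x\cap2rB\subset2(K_x\cap rB)$.

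Consider a sequence of fast steps that begins at radius $r_0$. Whether or not the calibration is good, accepted steps preserve
$$y_l\in K_x\cap\Big(\frac r{2\gamma}e_l+W\Big).\tag{5}$$
Each such step changes $y_l/r$ by at most $|Z\hat z_l|/r\le r_0/r$. These changes sum to at most 2, so $|y_l|\le3r$. With $T_1=[y_1,\dots,y_k,Z]$, it follows that $T_1B/(3\sqrt d)\subset K_x\cap rB$.

Conversely, write $q\in K_x\cap rB$ as $\sum_l\beta_ly_l+Zz$. Projecting onto $W^\perp$ gives $|\beta|\le2\gamma$, and then $\nu(z)\le1+2\gamma\sqrt d$. By (3), $q\in5\gamma^2\sqrt d\,T_1B$. So line 6 meets the hypothesis of (A1) and restores (2).

Comparing semi-axes in (2) gives
$$\min\{\tau_i,r\}/\gamma\le s_i\le\sqrt d\,\tau_i.\tag{6}$$
In particular, $k<d$ at every visit to line 3.

*Progress.* Suppose the calibration is good and the current radius satisfies $r\le\epsilon\tau_k$. Let $V$ be the span of the $k$ longest axes of $F$. For a unit vector $v\in V$, the point $r_0v$ lies in $K_x\cap r_0B\subset\gamma TB$. So the projection of $v$ onto $W$ has length below $1/2$.

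Projection from $V$ to $W^\perp$ is therefore invertible, with inverse of norm at most 2. By (5), $y_l=v_l+Zz^*$ for some $z^*$ and some $v_l\in V$ with $|v_l|\le r/\gamma$. Thus $\|v_l\|\le\epsilon$, and (3) gives $|z^*|\le3\gamma/2$.

The value $h(Zp_i+ty_l)$ lies in $[c_i-2t,c_i+2t]$ and within $\epsilon t$ of $h(Z(p_i+tz^*))$. Together with (4) and the bisection error, this gives $|\theta_i-\langle G_i,z^*\rangle|\le3\epsilon$. Hence
$$|\hat z_l-z^*|\le3\epsilon\sqrt d\Lambda,\qquad\|y_l-Z\hat z_l\|\le4\epsilon\sqrt d\Lambda=2^{-g},$$
and the step is accepted.

After a good calibration, the fast steps therefore end with $r>\epsilon\tau_k$. The next $n_0$ slow steps give $r>4\gamma\sqrt d\,\tau_k$. By (6), every later value of $k$ is smaller. So there are at most $d-1$ good calibrations, and the expected number of visits to line 2 is at most $2d$. Apart from accepted fast steps, each pass through lines 2–6 costs $\mathrm{poly}(d)g$.

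*Accepted fast steps.* A step with index $k$ raises $\log_2r$ by $g$ and costs at most
$$k\big(m\lceil\log_2(2/\epsilon)\rceil+2\big)\le km(g+b)\le(1+\eta)k(d-k)g.$$
It starts above $\tau_{k+1}$, by (6). It ends at radius at most $2\gamma d\tau_k$, because by (5) a $k$-dimensional projection of $\sqrt dF$ contains a ball of radius $r/(2\gamma\sqrt d)$. Since $r$ only increases, the total cost of these steps is at most
$$(1+\eta)\sum_kk(d-k)\log_2\frac{2\gamma d\,\tau_k}{\tau_{k+1}}.$$
By Lemma B.1 this is at most $(1+\eta)H(K)+\mathrm{poly}(d)(1+\log\alpha)$.

*First and last lines.* Line 1 costs $O(d\log(2+|j|))=O(d\chi(K)+d\log(d\alpha))$.

When $k=0$, (2) and convexity give $T_0B\subset K_x\subset\gamma T_0B$. Put $Q_j=(K-x)\cap2^jT_0B$, so that $Q_0=T_0B$. If $(c,T)$ rounds $Q_j$, then $c\in\gamma TB$ because $0\in Q_j$. So $Q_{j+1}\subset2Q_j\subset c+3\gamma TB$, and (A1) applies.

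The stopping rule places $Q_j\subset2\gamma TB$ in the interior of $2^jT_0B$, which forces $Q_j=K-x$. The rule is met once $2^j>2\alpha\gamma^2$, since $K-x\subset\alpha\gamma T_0B$.

*General bounded sets.* The upward search in line 1 stops by boundedness. The downward search stops for almost every $x$, by continuity of translations of $1_S$ in $L^1$. Accepted fast steps exhibit points of $S$ at distance at least $r/(2\gamma)$ from $x$, so there are finitely many of them. The safeguard in Appendix C ensures $\|T\|_{\rm op}\le\mathrm{diam}\,S$. Hence $k=0$ eventually, and line 7 also stops. ∎

**Proof of Theorem 3.3.**

*The collection of simplices.* Fix a full-dimensional simplex $\Delta\subset B/2$. In the group of invertible affine maps, choose a symmetric neighbourhood $\mathcal U$ of the identity whose members satisfy $U\Delta\subset B$ and $|\det U|\ge1/2$. Let $\mathcal N$ be a maximal set of maps with $A^{-1}A'\notin\mathcal U$ for distinct members. By maximality, $\mathcal N$ meets every set $A_0\mathcal U$.

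Choose an open neighbourhood $\mathcal V$ of the identity with $\mathcal V^{-1}\mathcal V\subset\mathcal U$. Each left translate of $\mathcal V$ contains at most one member of $\mathcal N$. So $\mathcal N$ is countable; fix an enumeration. The set
$$\mathcal M=\{M:M\Delta\subset\gamma B,\ |\det M|\ge1/2\}$$
is compact. Consequently $\mathcal N\cap A_0\mathcal M$ has $O_d(1)$ members, uniformly in $A_0$.

Run Algorithm 1 from $x$ with seed $\omega$, and put $A_0z=c+Tz$. Among the maps $A\in\mathcal N\cap A_0\mathcal M$ for which the vertices of $A\Delta$ lie in $S$, let $\mathrm{Label}(x,\omega)$ be the one with largest $|\det A|$. Break ties by the enumeration. The label is undefined if the run aborts or no map qualifies.

Let $\mathcal B(A)$ be the set of points whose barycentric coordinates for $A\Delta$ are all at most $2\gamma^d|B|/|\Delta|$ in absolute value.

*Validity.* Given $\omega$, the sets
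$$S_A=\{y\in S\cap\mathcal B(A):\mathrm{Label}(y,\omega)=A\}$$
are disjoint and countable in number. Almost every $x$ lies either in none of them or in one of positive volume. Algorithm 3 holds in the first case, and resamples uniformly from that set in the second. It therefore halts almost surely and is reversible.

*Convex slices.* Here $A_0B\subset K\subset A_0(\gamma B)$. Some member of $\mathcal N\cap A_0\mathcal U$ qualifies. Every $A\in\mathcal N$ with $A\Delta\subset K$ and at least as large a value of $|\det A|$ belongs to $A_0\mathcal M$. The label is thus the first maximizer over all $A\in\mathcal N$ with $A\Delta\subset K$, and it depends only on $K$.

Up to sign, a barycentric coordinate of $y\in K$ is the volume of a simplex in $K$ divided by $|A\Delta|$. Since $|K|/|A\Delta|\le2\gamma^d|B|/|\Delta|$, it follows that $K\subset\mathcal B(A)$. Also $|\mathcal B(A)|=O_d(|K|)$.

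The first proposal in $K$ is therefore accepted. It takes $O_d(1)$ trials on average, and is uniform and independent of $(x,\omega)$. The cost bound follows from Theorem 3.2 and Lemma B.1.

Finally, the evaluated points are those of the two label computations, the point $x'$, and the rejected proposals. The rejected proposals are independent of $(x,x',\omega)$, so the sampler is mirrored. ∎

**Setting for the lower bounds.** It suffices to treat $n$ larger than a constant depending on $d$. Put $\delta=n^{-3}$ and $\rho=\delta a_1/2$.

Let $L$ be lower triangular with unit diagonal and independent $\mathrm{Unif}[-\frac1{2d},\frac1{2d}]$ entries below it. Define
$$P_L=\{p:|(Lp)_i|\le a_i\text{ for all }i\},\qquad K=s+P_L,$$
where $s$ is independent and uniform on $[-R,R]^d$. The singular values of $L$ lie in $[1/2,3/2]$, so $\sigma_i\in[a_i/3,2a_i]$.

For $x$ uniform on $K$, the offset $o=L(x-s)$ is uniform on $\prod_i[-a_i,a_i]$ and independent of $L$. The set $K-x$ is described by
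$$\text{constraint }i:\qquad|(Lp)_i+o_i|\le a_i,\qquad i=1,\dots,d.$$
Take $R$ so large that $(1+2a_1/R)^d\le2$, and that $(x,o,L)$ is within $n^{-2}$ in total variation of an independent triple.

If $p\in K-x$ and $i\ge j$, then $|p_i|\le2a_j+|p|_\infty/2$. Consequently,
$$p\in K-x,\ |p|_\infty>4a_j\quad\Longrightarrow\quad|p_l|=|p|_\infty\text{ for some }l<j.\tag{7}$$

At a cost of at most two evaluations, assume that the sampler evaluates both $x$ and $x'$ and never repeats an evaluation. Let $N$ and $N'$ count the evaluated points at $\ell_\infty$ distance less than $\rho$ from $x$ and from $x'$, respectively. Define
$$\mathcal J=\{|x'_1-x_1|\ge2\rho,\ C\le n\}.$$
On $\mathcal J$, $N+N'\le C$. Probabilities below average over $K$, $x$ and the seed.

**Lemma B.3.** *For a convex-valid sampler and any integer $\ell$,*
$$\mathbb P(\mathcal J,\,N\le\ell)\le n^{O_d(1)}2^{\ell-H(a)}+O_d(n^{-2}).$$

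*Proof.* At a loss of $O_d(n^{-2})$, assume that $x,o,L$ are independent and that $|o_i|\le(1-\delta)a_i$ for all $i$. Condition on $x$, $o$ and the seed, and translate $x$ to the origin.

On $\mathcal J$ there is a first evaluated point $p^{(1)}\in K$ with $|p^{(1)}|_\infty\ge\rho$. By (7),
$$\rho\le|p^{(1)}_1|=|p^{(1)}|_\infty\le2a_1.$$

*The faces must be met.* For $2\le j<d$, let $K'_j$ be the set of points with $|p|_\infty\le n^3a_j$ that satisfy all constraints $i>j$. By the separation of the $a_i$, these points also satisfy all constraints $i<j$. Call a point of $K'_j\setminus K$ a *$j$-witness*. Such a point violates constraint $j$.

The runs with oracles $K$ and $K'_j$ agree up to the first evaluation in the symmetric difference of these sets. Note that $p^{(1)}\in K\setminus K'_j$. So if no $j$-witness precedes $p^{(1)}$, one of the first $n$ points evaluated in the run on $K'_j$ lies in $K$ and has $|p|_\infty>n^3a_j$.

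That run does not depend on row $j$ of $L$. By (7), such a point has $|p_l|>n^3a_j$ for some $l<j$. Constraint $j$ then confines $L_{jl}$ to an interval of length at most $2/n^3$. The probability of this event is thus at most $2d/n^2$. Outside an event of probability $O_d(n^{-2})$, witnesses $p^{(2)},\dots,p^{(d-1)}$ therefore precede $p^{(1)}$ on $\mathcal J$.

*The witnesses determine $L$.* Consider the matrix with $(l,j)$ entry $(Lp^{(j)})_l/a_j$. In absolute value, its diagonal entries are at least $\delta/2$ and all its entries are at most $2n^3$. Entries with $l>j$ are at most $2n^{-7d}$.

In the expansion of any leading minor, each nondiagonal term contains an entry with $l>j$. For large $n$, the diagonal term therefore dominates. Since $L$ is unit lower triangular,
$$D_i:=\big|\det(p^{(j)}_l)_{l,j<i}\big|\ge\tfrac12(\delta/2)^{i-1}\prod_{j<i}a_j,\qquad2\le i\le d.\tag{8}$$

Now fix any tuple of points satisfying (8). Requiring $p^{(1)},\dots,p^{(i-1)}$ to satisfy constraint $i$ confines row $i$ of $L$ to a set of volume $(2a_i)^{i-1}/D_i$. The rows are independent. So the probability of meeting these requirements for all $i$ is at most
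$$\prod_{i=2}^d\frac{(2da_i)^{i-1}}{D_i}\le n^{O_d(1)}2^{-H(a)}.$$

*Counting.* Before $p^{(1)}$, every evaluation with $|p|_\infty\ge\rho$ is answered negatively. On $\{N\le\ell\}$, the sequence of points up to $p^{(1)}$ is therefore a prefix of one of $2^\ell$ fixed sequences of length at most $n$. These give at most $2^\ell n^{d-1}$ tuples, and a union bound finishes the proof. ∎

**Lemma B.4.** *For a valid sampler and any integer $\ell$,*
$$\mathbb P(\mathcal J,\,N'\le\ell)\le n^{O_d(1)}2^{\ell-I(a)}.$$

*Proof.* Fix a centre $c$. An *arm* is a random body $c-v+P_L$, with $v$ uniform on $P_L$.

Let $z$ be a fixed point with $|z-c|_\infty\ge\rho/2$. By (7), $z$ can lie in an arm only if $|z_1-c_1|\ge\rho/2$. Each constraint $i\ge2$ then confines $L_{i1}$ to an interval of length at most $4a_i/\rho$. So $z$ lies in an arm with probability at most
$$\beta=\prod_{i\ge2}\frac{4da_i}{\rho}\le n^{O_d(1)}2^{-I(a)}.$$
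It suffices to show that
$$\mathbb E[2^{-N'};\mathcal J]\le16n\beta.\tag{9}$$
Put $M=\lfloor1/(2n\beta)\rfloor$. If $M=0$, then (9) is trivial.

Otherwise, draw $M$ independent arms and build a random set $S$. Outside the cube $Q=\{z:|z-c|_\infty<\rho/2\}$, let $S$ be the union of the arms. Partition $Q$ according to membership in the arms, and include each part in $S$ independently with probability $1/2$.

Fix $0<\varepsilon<\rho/2$. Condition on one arm $K$, a start $x\in K$ and a seed, such that the run on $K$ satisfies $\mathcal J$ and $|x'-c|\le\varepsilon$.

This run evaluates at most $n$ points outside $Q$, one of which is $x$. With probability at least $1-nM\beta\ge1/2$, no other arm contains any of these points. The run evaluates at most $N'$ points inside $Q$. Given all the arms, $S$ agrees with $K$ at these points with probability at least $2^{-N'}$.

When both events occur, the run on $S$ is the same as the run on $K$. Moreover, $x$ lies in only one arm, so contributions from different arms are disjoint. Validity on $S$ gives
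$$|\varepsilon B|\ge\mathbb E\int_S\mathbb P_S\big(|x'-c|\le\varepsilon\mid x\big)\,dx\ge\frac M2\,\mathbb E_L\int_{P_L}\mathbb E_{c-v+P_L}\big[2^{-N'};\mathcal J,\ |x'-c|\le\varepsilon\big]\,dv.$$

Integrate over $c\in[-R-2a_1,R+2a_1]^d$, substitute $s=c-v$, and keep only $s\in[-R,R]^d$. Since $|v|_\infty\le2a_1$, the result is
$$2\ge\frac M2\,\mathbb E\Big[2^{-N'}\frac{|K\cap(x'+\varepsilon B)|}{|\varepsilon B|};\mathcal J\Big].$$
Almost surely, $x'$ is interior to $K$. Letting $\varepsilon\to0$, Fatou's lemma gives $\mathbb E[2^{-N'};\mathcal J]\le4/M$, which implies (9). ∎

**Proof of Theorem 3.4.** For a mirrored sampler, Lemma B.3 also holds with $N'$ in place of $N$, by symmetry. Let $H^*$ be $H(a)$, $H(a)+I(a)$ or $2H(a)$, according to the case. In each case $H^*\le n$.

Apply the lemmas with thresholds lying a large multiple of $\log n$ below $H(a)$ and $I(a)$. Since $N+N'\le C$ on $\mathcal J$, there is $\ell=H^*-O_d(\log n)$ such that
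$$\mathbb P(|x'_1-x_1|\ge\delta a_1,\ C\le\ell)=O_d(n^{-2}).$$
Decreasing $\ell$ by two accounts for the added evaluations. The theorem is trivial if $\ell<1$, so assume $\ell\ge1$.

Divide $K$ into $n$ slabs of equal width in the first coordinate, which is uniformly distributed. Summing the gap inequality over the slab indicators gives
$$(1-1/n)\,\mathrm{gap}_K\le\mathbb P_K(x,x'\text{ lie in different slabs})\le\mathbb P_K(|x'_1-x_1|\ge\delta a_1)+n\delta.$$
Averaging over $K$ and using Markov's inequality,
$$(1-1/n)\,\mathbb E\,\mathrm{gap}_K\le\big(1/\ell+O_d(n^{-2})\big)\,\mathbb E[1\vee\mathbb E_KC].$$
Since $\ell\le n$, some $K$ has $\mathcal R(K)\ge\ell-O_d(1)$. ∎

**Proof of Theorem 3.5.** By (1), $H(K)\le\lfloor d^2/4\rfloor\log_2\kappa$. The upper bounds follow from Theorems 3.2 and 3.3 with $w=1$ and $\eta=(\log\kappa)^{-1/2}$.

For the lower bounds, fix $1\le k<d$. Take $a_d=3$, $a_1=\kappa/2$, and $a_i/a_{i+1}=n^{7d}$ for $i\ne k$. For large $\kappa$, Theorem 3.4 applies and gives a body with $1\le\sigma_d\le\sigma_1\le\kappa$. Up to errors $O_d(\log\log\kappa)$,
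$$H(a)=k(d-k)\log_2\kappa,\qquad H(a)+I(a)=(k+1)(d-k)\log_2\kappa.$$
Maximizing over $k$ gives the stated constants. ∎

**Proof of Theorem 4.1.**

*Reversibility.* Let $P_M$ be the kernel in line 3 of Algorithm 4. For each invertible $M$, it is reversible by (A5). Write $\widehat\Sigma_x$ and $\widehat\Sigma_y$ for independent estimates made from $x$ and $y$. The measure of accepted moves is
$$\int\mathbb E\big[q(M\mid\widehat\Sigma_x)\wedge q(M\mid\widehat\Sigma_y)\big]\,dx\,P_M(x,dy)\,dM,$$
which is symmetric in $x$ and $y$. All visited states have absolutely continuous laws, so the subroutines halt almost surely.

*Gap.* On a convex body, each estimate meets the guarantee of (A3) with probability at least $1-\zeta$, from any interior point. Such an estimate survives the safeguard in line 1, because (A2) gives $\gamma^{-2}TT^\top\preceq\Sigma\preceq\gamma^2TT^\top$. It also satisfies
$$q(M\mid\widehat\Sigma)\ge\Big(\frac{1-\zeta}{1+\zeta}\Big)^{d^2/2}q(M\mid(1-\zeta)\Sigma).$$

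Under the density on the right, $\Sigma^{-1/2}M$ is a multiple of a standard Gaussian matrix. Its condition number is at most $\mathrm{poly}(d/\eta)$ with probability at least $1-\eta/4$. On that event, apply (A2) and (A4) to $M^{-1}K$. They show that $P_M$ has gap at least $1-\eta/4$ for a suitable $n_1=\mathrm{poly}(d/\eta)$. Thus
$$\mathrm{gap}_K\ge(1-\zeta)^2(1-\zeta d^2)(1-\eta/4)^2\ge1-\eta.$$

*Cost.* With $\Gamma=2\gamma^4$, the safeguard ensures that $\Sigma/\Gamma\preceq\widehat\Sigma\preceq\Gamma\Sigma$ always holds. Hence $q(M\mid\widehat\Sigma)\le\Gamma^{d^2}q(M\mid\Gamma\Sigma)$. Every visited state therefore has density at most $\Gamma^{d^2}$ relative to $\mathrm{Unif}(K)$. By Lemma B.1, $\log\alpha$ has mean at most $\mathrm{poly}(d)$ at each such state. Theorem 3.2 then bounds the cost of both bracketing calls.

By Lemma B.1 and (A2), the chord in direction $v$, measured in units of $v$, has length between $2/(\alpha|\Sigma^{-1/2}v|)$ and $2(d+1)/|\Sigma^{-1/2}v|$. Here $|\Sigma^{-1/2}v|$ is within a factor $\sqrt\Gamma$ of the norm of a standard Gaussian vector. By (A5), each line update has expected cost $\mathrm{poly}(d)$. ∎

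**Proof of Corollary 4.2.** Reversibility and the gap comparison follow by integrating over the slice level. Indeed, the ideal Dirichlet form of a function is its mean variance on the slice.

For the cost, normalize $\pi$, and let $K_u$ be the slice at level $u$, with covariance $\Sigma_u$. Put $\Theta=\Sigma_\pi^{-1/2}\Sigma_u\Sigma_\pi^{-1/2}$. The law of total covariance gives $\mathbb E\,\mathrm{tr}\,\Theta\le d$.

The level $u$ has density $|K_u|$ on $(0,\max\pi)$. So $\mathbb P(|K_u|\le z/\max\pi)\le z$, and $\mathbb E\log|K_u|\ge-1-\log\max\pi$. Log-concave densities satisfy
$$\max\pi\le2^{8d}d^{d/2}(\det\Sigma_\pi)^{-1/2}$$
(Lovász and Vempala, 2007, Theorem 5.14). With (A2), this yields $\mathbb E\log\det\Theta\ge-O(d\log d)$.

The eigenvalues $\theta_i$ of $\Theta$ satisfy $\sum_i|\log\theta_i|\le2\,\mathrm{tr}\,\Theta-\log\det\Theta$. Hence
$$\mathbb E\max_i\big|\log(\sigma_i(K_u)/\sigma_i(\pi))\big|=O(d\log d).$$
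Averaging Theorems 3.3 and 4.1 over $u$ completes the proof. ∎

## Appendix C: Pseudocode

Algorithms 1 and 2 use coordinates centred at $x$, with $S_x=(S-x)\cap(x-S)$. On nonconvex sets, all bisections run for the same number of steps as in the convex case.

Each call to Round has the following safeguard. It is cut off at its worst-case running time for convex inputs, and the $2d$ axis endpoints of the returned inner ellipsoid are then tested. The run aborts if no nondegenerate ellipsoid is returned, or if an endpoint lies outside the slice. This never happens on a convex body.

**Algorithm 1. Bracket: ellipsoid doubling.**

1. Find an integer $j$ such that the $2d$ points at distance $2^jw$ along the coordinate axes all lie in $S-x$, while those at distance $2^{j+1}w$ do not all lie there. Test $j=0$, then $\pm1,\pm2,\pm4,\dots$ in the indicated direction, and then bisect (Bentley and Yao, 1976). Set $r=2^jw$ and $T=(r/\sqrt d)\,\mathrm{Id}$.
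2. *Slow steps.* Repeat $n_0$ times: double $r$, and update $T$ by applying Round to $S_x\cap rB$, starting from $T$.
3. Let $s_1\ge\dots\ge s_d$ and $e_1,\dots,e_d$ be the semi-axis lengths and directions of $TB$. Set $k=\#\{i:s_i\ge r/(2\gamma)\}$. If $k=0$, go to line 7. If $k=d$, abort. Set $Z=[s_{k+1}e_{k+1},\dots,s_de_d]$, and $y_l=re_l/(2\gamma)$ for $l\le k$.
4. Run Algorithm 2. If $G$ is singular or some $c_i\le2t$, go to line 6.
5. *Fast steps.* Repeat the following.
   - For each $l\le k$ and each $i\le d-k$, estimate $h(Zp_i+ty_l)$ by $\lceil\log_2(2/\epsilon)\rceil$ bisections of $[c_i-2t,c_i+2t]$. Write the final midpoint as $c_i+t\theta_i$.
   - For each $l$, using its vector $\theta$, set $\hat z_l=G^{-1}\theta$ and $y'_l=2^g(y_l-Z\hat z_l)$.
   - If $|\hat z_l|\le2\gamma$ and $y'_l\in S_x$ for all $l$, accept: set $y_l\leftarrow y'_l$ and $r\leftarrow2^gr$. Otherwise go to line 6.
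6. Update $T$ by applying Round to $S_x\cap rB$, starting from $[y_1,\dots,y_k,Z]/(3\sqrt d)$. Go to line 2.
7. Set $T_0=T$ and $c=0$. For $j=1,2,\dots$, update $(c,T)$ by applying Round to $(S-x)\cap2^jT_0B$, starting from $(c,T)$. Once $2\gamma\|T_0^{-1}T\|_{\rm op}<2^j$, return $(x+c,T)$.

**Algorithm 2. Calibrate: finding flat boundary patches.**

Values of $h$ are measured to accuracy $\epsilon t/16$ by bisection on $[0,2]$. For $i=1,\dots,m$, where $m=d-k$:

1. Choose a unit vector $u_i\in\mathbb R^m$ orthogonal to $G_1,\dots,G_{i-1}$.
2. Draw $p$ uniformly from the cube with centre $u_i$ and half-width $1/(8\gamma\sqrt d)$.
3. Measure $h(Zp)$ and $h(-Zp)$, and let $c_i$ be the larger value. If it is the second, negate both $p$ and $u_i$. Set $p_i=p$.
4. Let $G_i$ have coordinates $[\nu(p_i+\delta_0\iota_j)-\nu(p_i-\delta_0\iota_j)]/(2\delta_0)$, using measured values of $\nu(z)=\max\{h(Zz),h(-Zz)\}$.

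**Algorithm 3. ExactUpdate: one exact slice update.**

Label and $\mathcal B$ are defined in the proof of Theorem 3.3.

1. Draw a seed $\omega$ and compute $A=\mathrm{Label}(x,\omega)$.
2. If $A$ is undefined or $x\notin\mathcal B(A)$, return $x$.
3. Draw $y\sim\mathrm{Unif}(\mathcal B(A))$ until $y\in S$ and $\mathrm{Label}(y,\omega)=A$. Return $y$.

**Algorithm 4. TunedHitAndRun: one update with polynomial overhead.**

1. Run Algorithm 1 from $x$ with parameter $\eta$, and then (A3) with $\zeta=\eta/(8d^2)$, cut off at its worst-case running time. If this fails to produce $\widehat\Sigma$ with $TT^\top/(2\gamma^2)\preceq\widehat\Sigma\preceq2\gamma^2TT^\top$, set $\widehat\Sigma=TT^\top$. If Algorithm 1 aborted, set $\widehat\Sigma=\mathrm{Id}$.
2. Draw a $d\times d$ matrix $M$ with independent $N(0,\widehat\Sigma)$ columns. Denote its density by $q(M\mid\widehat\Sigma)$.
3. Starting from $x$, take $n_1$ steps to reach $y$. Each step holds with probability $1/2$. Otherwise it applies the line update (A5) in direction $Mz$, with $z$ uniform on the unit sphere.
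4. Repeat line 1 from $y$ with fresh randomness, obtaining $\widehat\Sigma'$.
5. Return $y$ with probability $1\wedge\big[q(M\mid\widehat\Sigma')/q(M\mid\widehat\Sigma)\big]$, and otherwise return $x$.
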